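# Capture Thresholds for the Analytical Pursuit-Evasion Game Strategy in Mismatched Keplerian Reference Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the Riccati strategy of the linear quadratic orbital pursuit-evasion game still captures if its gains are computed for the wrong Keplerian orbit. The motion obeys the Tschauner-Hempel equations, thrust is unsaturated, the time-to-go is bounded, and both players apply the design gains to the true Tschauner-Hempel state. The deciding quantity is $N=3(R/\hat R)^3$, where $R$ and $\hat R$ are the true and design orbital radii.

With the range-over-range-rate time-to-go, the probability of capture in a single approach tends to zero with the capture radius, uniformly in the terminal weight, exactly when $N\le1$ throughout the engagement arc. On such arcs its density is determined up to constant factors, away from the start of the arc. If every time-to-go rule is allowed, robust exact interception at nonzero speed with thrust in $L^q$, $1\le q<\infty$, is possible exactly where $N>2-1/q$. In contrast, one fixed rule makes the same gains, with infinite terminal weight, achieve rendezvous for every $N>0$.

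For a circular design with the true semilatus rectum, the critical eccentricities for interception are $3^{1/3}-1$ with finite fuel and $2^{1/3}-1$ with finite energy. A short-engagement limit reproduces four published miss distances within 2%.

## Highlights

- Sharp capture thresholds are obtained for game gains designed on a different conic.
- Below the threshold, no time-to-go rule restores robust exact interception at nonzero speed.
- With infinite terminal weight and unsaturated thrust, rendezvous has no such threshold.

## 1. Introduction

Linear quadratic (LQ) games are attractive for orbital pursuit and evasion because they yield feedback laws. Ho, Bryson and Baron [1] solved the free-space game and recovered proportional navigation from it. Jagat and Sinclair [2] applied Riccati methods to spacecraft games. Fu, Gong and Shi [3] solved the differential Riccati equation (DRE) in closed form for the Tschauner-Hempel (TH) equations on elliptic, parabolic and hyperbolic orbits. Their procedure resets the terminal anomaly continually from range and range rate.

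In the simulations of Ref. [3], the circular, or Clohessy-Wiltshire (CW), gains capture at eccentricity $0.2$ and miss by hundreds of metres at eccentricities $1$ and $1.5$. That paper also advises using the parabolic solution for nearly parabolic orbits. Both points raise the same question. *How wrong can the design orbit be, and when it is too wrong, can a better time-to-go rule save the pursuer?*

Recent orbital studies treat related questions numerically. Iskender [4] measured the effect of a wrong initial anomaly in a game with bounded thrust. Iskender and Ling [5] computed an eccentricity limit for a sufficient certificate in tube model predictive control.

The closest theory concerns realistic true proportional navigation. Its constant-gain, free-space solution and capture region, including the role of unit gain, are classical [6,7]. Ghose [8] treated true proportional navigation with a nonzero capture radius, and Li et al. [9] gave sufficient capture conditions against bounded three-dimensional maneuvers. With an exact countdown $s$ and constant gain $N$, the classical linearized command is proportional to $s^{N-2}$ [10]. This exhibits the value $2-1/q$ for that one rule. Turetsky and Glizer [11] studied robust transfer by linear feedback at a fixed final time. To our knowledge, these works give neither an obstruction valid for all time-to-go rules nor a capture law uniform in the terminal weight under orbital dynamics.

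In the model of Section 2, this paper contributes the following.

1. For a single approach under the procedure of Ref. [3], we find exactly when the capture probability can stay positive as the capture radius shrinks. Below the threshold we give matching bounds for its density, away from the start of the arc (Theorem 1).
2. We find the threshold for robust exact interception over all bounded time-to-go rules. At or below it, one evasive maneuver of arbitrarily small $L^q$ norm defeats every rule (Theorem 2).
3. We show that the same gains, with infinite terminal weight, achieve rendezvous on both sides of the threshold (Theorem 3). This construction adapts the high-gain idea of prescribed-time control [12].

Section 2 sets up the closed loop and Section 3 gives the theorems. Section 4 applies them to particular orbits, and Section 5 concludes. The longest proof is in Appendix A.

## 2. Problem Statement

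This section writes the TH equations in non-rotating axes and defines the mismatched strategy.

### 2.1. TH Equations in Non-Rotating Axes

Let the true reference orbit have eccentricity $e\ge0$, semilatus rectum $p$ and true anomaly $f$. Put $\rho=1+e\cos f$ and $R=p/\rho$, and let $\mu$ be the gravitational parameter. Primes denote derivatives in $f$.

Let $\tilde{\boldsymbol r}$ be $\rho$ times the position of the pursuer relative to the evader, in radial, transverse and normal components. Let $\mathcal R(f)$ be the rotation through $f$ about $\boldsymbol k=(0,0,1)^{\mathrm T}$, and set

$$Q=\mathcal R(f)\tilde{\boldsymbol r},\qquad V=Q'=\mathcal R(f)(\tilde{\boldsymbol r}'+\boldsymbol k\times\tilde{\boldsymbol r}).$$

With the controls $u_p,u_e$ expressed in the rotated axes, the TH equations become

$$Q''=GQ+\frac{R^3}{\mu}(u_p-u_e),\qquad G=-I+\frac3\rho\,\boldsymbol i\boldsymbol i^{\mathrm T},\qquad \boldsymbol i=(\cos f,\sin f,0)^{\mathrm T}.\tag{1}$$

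The range is $r=|Q|$ and the line of sight is $n=Q/r$. The closing speed is $c=-n\cdot V$, and the transverse velocity is $V_\perp=V+cn$. The time-to-go estimate of Ref. [3] is

$$\tau=r/c.\tag{2}$$

### 2.2. LQ Game Strategy for a Design Orbit

The pursuer minimizes, and the evader maximizes,

$$J=\tfrac12s_r|Q(f_f)|^2+\tfrac12\int\big(r_p|u_p|^2-r_e|u_e|^2\big)\,df,$$

with positive weights and $\alpha=r_p/r_e<1$. The gains are computed for a *design orbit* $(\hat p,\hat e)$, whose quantities carry hats. The horizon is $f_f=f+\tau$, with $0<\tau\le T$ for an arbitrary fixed $T$. Play takes place on an arc $\mathcal I=[f_a,f_b]$. We assume $\rho>0$ on $\mathcal I$ and $\hat\rho>0$ on $[f_a,f_b+T]$.

Write the uncontrolled design motion as $Q(t)=X(t,f)Q(f)+Y(t,f)V(f)$. Put $h=\hat\rho^{-6}$ and

$$W=\int_f^{f_f}h(t)\,Y(f_f,t)Y(f_f,t)^{\mathrm T}dt,\qquad \frac1\varepsilon=s_r\Big(\frac{\hat p^3}{\mu}\Big)^2\Big(\frac1{r_p}-\frac1{r_e}\Big).$$

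The costate equations give $u_e=\alpha u_p$ and the design relative acceleration $-\varepsilon^{-1}h(t)Y(f_f,t)^{\mathrm T}Q(f_f)$. Hence $(I+W/\varepsilon)Q(f_f)=XQ+YV$, with $X,Y$ evaluated at $(f_f,f)$. This is the DRE solution of Ref. [3] in the present axes.

We also allow the players to multiply their commands by constants $\eta_p>0$ and $\eta_e\ge0$ with $\eta_p>\alpha\eta_e$. Both equal 1 in Ref. [3]. The true closed loop is then

$$Q''=GQ+a+w,\qquad a=-\frac N3\,h\,Y^{\mathrm T}(\varepsilon I+W)^{-1}(XQ+YV),\tag{3}$$

$$N(f)=3\Big(\frac{R(f)}{\hat R(f)}\Big)^3\,\frac{\eta_p-\alpha\eta_e}{1-\alpha}.\tag{4}$$

Here $w$ is a disturbance or an additional maneuver of the evader. The value $\varepsilon=0$ represents infinite terminal weight. The pursuer's thrust is comparable to $|a|$, so $a\in L^1$ means finite fuel and $a\in L^2$ means finite energy. The proofs use only that $N$ is smooth and positive.

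We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$, and $A\asymp B$ for bounds in both directions. Constants may depend on the orbits, $N$, $\mathcal I$, $T$ and the exponent $q$. They do not depend on $\varepsilon$ or on the capture radius.

## 3. Capture Thresholds of the Analytical Strategy

We first reduce the closed loop to a scalar gain and a remainder. We then treat the estimate (2), arbitrary time-to-go rules, and rendezvous.

### 3.1. Reduction of the Closed Loop

Let $\chi(t)=t^3/(\varepsilon+t^3)$ and $\omega=\int_0^\tau h(f+\tau-t)\,t^2dt$. Note that $\omega\asymp\tau^3$.

**Lemma 1.** *For $f\in\mathcal I$, $0<\tau\le T$ and $\varepsilon\ge0$,*

$$GQ+a=-\frac{\Gamma}{\tau^2}(Q+\tau V)+\mathcal E,\qquad \mathcal E=E_1Q+\tau E_2V.\tag{5}$$

*The scalar $\Gamma>0$ and the matrices $E_i$ depend only on $(f,\tau,\varepsilon)$ and satisfy*

$$\Gamma=N(f)\chi(\omega^{1/3})+O(\tau),\qquad |E_i|+\tau|\partial_\tau E_i|\lesssim1.\tag{6}$$

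*Proof.* Taylor's formula gives

$$X=I+\tau^2X_1,\qquad Y=\tau(I+\tau^2Y_1),\qquad W=\omega I+\tau^5W_1,$$

with $X_1,Y_1,W_1$ smooth on $\mathcal I\times[0,T]$. The matrix $W/\tau^3$ is continuous and positive definite on this compact set. Thus $D=\tau^3(\varepsilon I+W)^{-1}$ is bounded, and so is $\tau\partial_\tau D=3D-D(\tau^{-2}\partial_\tau W)D$. The same two bounds hold for

$$\Gamma:=\frac{Nh\tau^3}{3(\varepsilon+\omega)}.$$

Since $(\varepsilon+\omega)(\varepsilon I+W)^{-1}=I-\tau^2W_1D$, we have

$$a=-\frac\Gamma{\tau^2}(I+\tau^2Y_1^{\mathrm T})(I-\tau^2W_1D)\big[(I+\tau^2X_1)Q+\tau(I+\tau^2Y_1)V\big].$$

Expanding gives (5) and the bounds on $E_i$. Finally, $h\tau^3/(3\omega)=1+O(\tau)$. ∎

### 3.2. Range-over-Range-Rate Estimate (Case I)

Take $w=0$ and use (2). Draw $f_0$ uniformly from $\mathcal I$ and, independently, $(Q,V)(f_0)$ uniformly from the unit ball of $\mathbb R^6$. The closed loop is homogeneous, so the radius of the ball only fixes the unit of length.

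A *capture* occurs if the range falls from $r_0>d$ to $d$ at some $f_c\in\mathcal I$, with $0<r/c\le T$ throughout. The approach is abandoned if the estimate leaves $(0,T]$. Let $\mathbb P(d,\varepsilon)$ be the probability of capture. Let $\Pi(f)$ be the density of the capture anomaly, so that $\mathbb P=\int_{\mathcal I}\Pi\,df$. Put $\bar N=\max_{\mathcal I}N$ and

$$\mathcal J(f)=\int_d^1\Big(\frac{\varepsilon+t^3}{\varepsilon+1}\Big)^{2N(f)/3}\frac{dt}{t^3}.$$

**Theorem 1.**

*(a) If $\bar N>1$, there is $\delta_0>0$ such that $\mathbb P\ge\delta_0$ whenever $d\le\delta_0$ and $\varepsilon\le\delta_0d^3$.*

*(b) Suppose $\bar N-\min_{\mathcal I}N<1$, which is automatic if $\bar N\le1$. For all $\varepsilon\ge0$, $d\le1/2$ and $f\in\mathcal I$ with $N(f)\le1$,*

$$\Pi(f)\lesssim1/\mathcal J(f).$$

*For each $\ell>0$ the reverse bound also holds at those $f$ with $f\ge f_a+\ell$, provided $d$ is small enough. Its constant and the bound on $d$ may depend on $\ell$.*

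*(c) If $\bar N\le1$, then for all $\varepsilon\ge0$ and $d\le1/2$,*

$$\mathbb P\lesssim\min\big\{d^{\,2-2\bar N},\ 1/\log(1/d)\big\}.$$

Thus $\sup_\varepsilon\mathbb P\to0$ as $d\to0$ exactly when $\bar N\le1$. For $\varepsilon=0$ and fixed $f>f_a$, part (b) gives $\Pi(f)\asymp d^{2-2N(f)}$ if $N(f)<1$. It gives $\Pi(f)\asymp1/\log(1/d)$ if $N(f)=1$.

*Proof.* Under (2) we have $Q+\tau V=\tau V_\perp$ and $r\le\tau|V|$. Lemma 1 therefore gives

$$V'=-\frac\Gamma\tau V_\perp+\mathcal E,\qquad|\mathcal E|\lesssim\tau|V|.\tag{7}$$

Put $\sigma=\log(r_0/r)$, so that $d\sigma=df/\tau$, and put $\theta=|V_\perp|/c$. Differentiating $c=-n\cdot V$ and $r|V_\perp|=|Q\times V|$ gives, almost everywhere,

$$\frac{d(c^2)}{d\sigma}=-2|V_\perp|^2+O(r\tau|V|),\qquad \frac{d|V_\perp|}{d\sigma}=(1-\Gamma)|V_\perp|+O(\tau^2|V|).\tag{8}$$

Consequently,

$$\frac{d\log c}{d\sigma}=-\theta^2+O\big(\tau^2(1+\theta)\big),\qquad\frac{d\theta}{d\sigma}=(1-\Gamma+\theta^2)\theta+O\big(\tau^2(1+\theta)^2\big).\tag{9}$$

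(a) Choose an interior point $f_*$ of $\mathcal I$ and $\kappa\in(0,1]$ with $N(f_*)\ge1+2\kappa$. For small $\delta$, consider the open set of initial data

$$|f_0-f_*|<\delta,\qquad \delta/2<r_0<\delta,\qquad \tfrac18<c<\tfrac14,\qquad |V_\perp|<\delta.$$

Let $d\le\delta/2$ and $\varepsilon\le\delta d^3$. As long as $r\ge d$ and

$$\tfrac1{16}\le c\le\tfrac12,\qquad|V_\perp|\le\tfrac12,\tag{10}$$

we have $2r\le\tau\le16r$ and $f-f_0\le16\delta$. Then (6) gives $\Gamma\ge N(f_*)-C\delta\ge1+\kappa$. By (8), $|V_\perp|\lesssim\delta\exp(-\kappa\sigma)$, and $c^2$ changes by $O(\delta^2/\kappa)$. For small $\delta$ the inequalities (10) stay strict, so the whole open set is captured.

(b) The proof is given in Appendix A.

(c) For $t\le1$ we have $(\varepsilon+t^3)/(\varepsilon+1)\ge t^3$. Hence

$$\mathcal J\ge\int_d^1t^{2\bar N-3}dt\gtrsim\max\{d^{\,2\bar N-2},\log(1/d)\},$$

and (b) applies at every point of $\mathcal I$. ∎

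### 3.3. Arbitrary Time-to-Go Rules (Case II)

The failure in Theorem 1 might be blamed on the estimate (2). We therefore allow any measurable functions $\tau(f)\in(0,T]$ and $\varepsilon(f)\ge0$, however they are generated. Solutions of (3) are understood to have locally absolutely continuous $(Q,V)$.

A solution makes an *$L^q$ hit at $f_c$* if $Q\ne0$ on $[f_0,f_c)$, $a\in L^q(f_0,f_c)$, and $(Q,V)\to(0,V_c)$ with $V_c\ne0$ as $f\uparrow f_c$.

**Theorem 2.** *Let $1\le q<\infty$, $\nu=2-1/q$ and $f_0\in\mathcal I$.*

*(a) Let $f_c\in(f_0,f_b]$ satisfy $N(f_c)>\nu$. Take $\varepsilon=0$ and $\tau=\min(T,f_c-f)$. Then $Q(f_c)=0$ and $a\in L^q$ for every initial state and every $w\in L^q$. For almost every initial state, this is an $L^q$ hit whenever $\|w\|_q$ is sufficiently small.*

*(b) There is a causal maneuver $w$, with $\|w\|_q$ as small as desired, that has the following property. For every initial state with $Q\ne0$ and every choice of $\tau(\cdot)$ and $\varepsilon(\cdot)$, no $L^q$ hit occurs at any anomaly where $N\le\nu$.*

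*Proof.* Write $s=f_c-f$.

(a) Before $s$ falls to $T$, the system is linear with bounded coefficients. It therefore suffices to study the last stretch $s\le s_0=\min(T,f_c-f_0)$, where $\tau=s$. Put $y=Q/s$, $z=V+y$ and $m=N(f_c)-1>0$. Lemma 1 gives

$$y'=\frac zs,\qquad z'=-\frac{mz}s+g,\qquad|g|\le C(|y|+|z|)+|w|.$$

Thus $(y+z/m)'=g/m$ and $|z|'\le|g|$. Gronwall's inequality yields

$$|y|+|z|\lesssim|y(s_0)|+|z(s_0)|+\|w\|_1.\tag{11}$$

In particular $g\in L^q$. Regard $g$ as a function of $s$, extended by zero. Variation of parameters gives

$$\frac{z(s)}s=\frac{s^{m-1}}{s_0^m}z(s_0)+\int_1^\infty u^{-m}g(su)\,du.$$

The hypothesis says $m+1/q>1$, so the first term is in $L^q$. By Minkowski's inequality, the second has norm at most $\|g\|_q\int_1^\infty u^{-m-1/q}du<\infty$. Hence $z/s$ and $a$ are in $L^q$. It follows that $y$ converges, $z\to0$, $Q\to0$ and $V_c=-\lim y$.

For $w=0$, the vector $V_c$ depends linearly on the initial state. This linear map is not zero. Indeed, take the solution with $z=0$ and $|y|=1$ at a small $s_1$. Along it, $y+z/m$ subsequently changes by only $O(s_1)$.

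The initial states with $Q(f)=0$ for some $f<f_c$ form a smooth one-parameter family of three-dimensional subspaces of $\mathbb R^6$, which is a null set. So for almost every initial state, $|Q|/s$ has a positive lower bound on $[f_0,f_c)$ when $w=0$. By linearity and (11), such a bound persists for small $\|w\|_q$.

(b) *The maneuver.* Let $r_j=2^{-j^2}$ for $j\ge1$. For each $j$ with $r_j<r(f_0)$, let $t_j$ be the first anomaly, if any, at which $r=r_j$. At $t_j$ choose a unit vector $m_j\perp Q(t_j)$ with $m_j\cdot V(t_j)\ge0$. Apply the pulse $\delta j^2m_j$ on $[t_j,t_j+r_j/j]$, and let $w$ be the sum of the pulses. Then

$$\|w\|_q\le\delta\sum_jj^2(r_j/j)^{1/q}\lesssim\delta.$$

Suppose that an $L^q$ hit occurs with $N(f_c)\le\nu$. We work near $f_c$, and constants may now depend on this solution. We have $r\sim s|V_c|$ and $c\to|V_c|$, and $\mathcal E$ is bounded.

*Finite fuel limits the damping.* Put $\gamma=\Gamma/\tau$. The component of (5) along $n$ shows that $\psi:=\gamma\,|r/\tau-c|$ is integrable. By (6), $\Gamma\le\nu+Cs+C\tau$. There are two cases.

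- If $\tau\ge r/c$, then $\gamma\le\nu c/r+C$.
- If $\tau<r/c$, then $\gamma=\Gamma c/r+\psi\tau/r\le\nu c/r+C+\psi/c$.

Since $c/r=-(\log r)'$, integration gives, for $t\le f<f_c$,

$$1\le F(t,f):=\exp\int_t^f\gamma\ \lesssim\ \big(r(t)/r(f)\big)^\nu.\tag{12}$$

*A necessary identity.* The vector $L=Q\times V$ satisfies $L'=-\gamma L+Q\times(\mathcal E+w)$. Also $(Q+sV)'=sV'$, with $V'\in L^q$. Hölder's inequality gives

$$|Q+sV|\le s^\nu\|V'\|_{L^q(f,f_c)}=o(s^\nu).$$

Hence $L=(Q+sV)\times V=o(s^\nu)$, and (12) shows that $F(t,f)L(f)\to0$. For all large $j$, therefore,

$$L(t_j)+\int_{t_j}^{f_c}F(t_j,f)\,Q\times(\mathcal E+w)\,df=0.\tag{13}$$

*The contradiction.* For large $i$, the position moves by at most $Cr_i/i\le r_i/2$ during pulse $i$. That pulse therefore ends before $t_{i+1}$. The finitely many other pulses are bounded, and we include them in $\mathcal E$. Take the scalar product of (13) with $n(t_j)\times m_j$. The contributions are as follows.

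- The term $L(t_j)$ gives $r_j\,m_j\cdot V(t_j)\ge0$.
- During pulse $j$ we have $F\ge1$ and $(Q\times m_j)\cdot(n(t_j)\times m_j)=Q\cdot n(t_j)\ge r_j/2$. This pulse gives at least $\delta jr_j^2/2$.
- By (12), the bounded term $\mathcal E$ gives $O\big(r_j^\nu\int_0^{r_j}r^{1-\nu}dr\big)=O(r_j^2)$.
- The later pulses give $O\big(r_j^2\sum_{i>j}i\,(r_i/r_j)^{1/q}\big)=O(r_j^2)$, because $r_i/r_j\le2^{-i}$.

The total is positive for large $j$, which contradicts (13). ∎

### 3.4. Rendezvous with the Same Gains (Case III)

Theorem 2(b) leaves open contact at zero speed. Although $J$ does not penalize terminal velocity, such contact can always be arranged.

**Theorem 3.** *Let $f_0<f_c$ lie in $\mathcal I$, and let $1\le q<\infty$. Take $\varepsilon=0$ and*

$$\tau=\min\big(T,(f_c-f)^2\big).$$

*For every initial state and every $w\in L^q$, we have $a\in L^q$ and $(Q,V)\to(0,0)$ as $f\uparrow f_c$. No condition on $N$ beyond positivity is required.*

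*Proof.* Put $y=(Q/\tau,V)$ and $N_c=N(f_c)$. Since $\tau'\to0$, Lemma 1 gives

$$\tau y'=(M+o(1))\,y+\tau(0,w),\qquad M=\begin{bmatrix}0&I\\-N_cI&-N_cI\end{bmatrix}.$$

The matrix $M$ is Hurwitz for every $N_c>0$. In a quadratic Lyapunov norm for $M$, there is $\kappa>0$ such that, near $f_c$,

$$\|y\|'\le-2\kappa\zeta+C|w|,\qquad\zeta=\|y\|/\tau.$$

Thus $\|y\|$ converges and $\zeta$ is integrable. Since $1/\tau$ is not integrable, $y\to0$.

Close to $f_c$ we also have $\tau\zeta'\le-\kappa\zeta+C|w|$ and $\tau'\le0$. Young's inequality then gives

$$(\tau\zeta^q)'\le-\tfrac\kappa2\zeta^q+C|w|^q.$$

Hence $\zeta\in L^q$, and $|a|\lesssim\zeta$ by (5). ∎

**Remark 1.** The rule in Theorem 3 contains no orbital parameter. Where $N\le1$, the interception gains can robustly rendezvous with finite fuel, but cannot robustly intercept with finite fuel.

**Remark 2.** Shortening the time-to-go increases the transverse damping, but it also commands thrust along the line of sight. Inequality (12) says that, at nonzero closing speed, finite fuel buys only a bounded factor of extra damping. At zero terminal speed this restriction disappears.

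### 3.5. Limitations

1. The dynamics are linear, the state is known exactly, and thrust is unsaturated. Apart from $w$, the evader's command is a fixed fraction of the pursuer's.
2. Theorem 1 concerns one approach. Later passes are not counted.
3. Theorem 2 concerns exact contact. Its maneuver is small in $L^q$, but its amplitude grows like $\log(1/r)$. The case $q=\infty$ is not settled here.
4. Formula (4) assumes that the design gains act on the TH state of the true orbit. An implementation that rescales the state or the command will have a different effective gain.

## 4. Results and Discussion

This section evaluates the thresholds and compares them with the simulations of Ref. [3]. No new simulation is reported. Unless stated otherwise, $\eta_p=\eta_e=1$.

### 4.1. Circular Design

For $\hat e=0$ and $\hat p=p$, formula (4) gives $N=3/(1+e\cos f)^3$. By Theorem 2, robust finite-fuel interception is available at every anomaly exactly when

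$$e<3^{1/3}-1\approx0.4422.$$

The corresponding condition for finite energy is $e<2^{1/3}-1\approx0.2599$. For $e=1$ and $e=1.5$, the arcs where $N\le1$ are approximately $|f|\le63.8^\circ$ and $|f|\le72.9^\circ$. All the tests of Ref. [3] start at $f=0$.

The failure comes from the scale of the input matrix. If the design circle passes through the true periapsis, so that $\hat p=p/(1+e)$, then $N\ge3$ everywhere on every conic. Theorems 1(a) and 2(a) then apply to the CW gains at every eccentricity.

### 4.2. Comparison with Published Miss Distances

Fix $f_0<f_b$ and $\theta_0>0$, and put $N_0=N(f_0)$. Let the initial estimate $\tau_0$ tend to zero with $\varepsilon/\tau_0^3\to0$. By (6) and (9), the equations for $\theta$ and $\log(\tau/\tau_0)$ converge on compact sets to the classical free-space system [6,7]

$$\frac{d\theta}{d\sigma}=(1-N_0+\theta^2)\theta,\qquad\frac{d\log\tau}{d\sigma}=\theta^2-1.$$

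This system captures if $\theta_0^2<N_0-1$. If $N_0<1$, then $\theta$ blows up at a finite $\sigma$, found from the linear equation for $\theta^{-2}$. In the full system, (9) shows that at most $A^{-2}$ units of $\sigma$ remain once $\theta$ exceeds a large value $A$. The range at the end of the approach therefore satisfies

$$\frac{r_{\min}}{r_0}\longrightarrow\Big(1+\frac{1-N_0}{\theta_0^2}\Big)^{-1/(2-2N_0)}.\tag{14}$$

The two scenarios of Ref. [3] have the following data, in metres and metres per radian.

- Scenario I has $\tilde{\boldsymbol r}=(1500,500,0)$ and $\tilde{\boldsymbol r}'=(-10000,0,1000)$. Thus $r_0=1581.1$, $\theta_0^2=0.2611$ and $\tau_0=0.167$.
- Scenario II has $\tilde{\boldsymbol r}=(1500,0,-2500)$ and $\tilde{\boldsymbol r}'=(-5000,0,10000)$. Thus $r_0=2915.5$, $\theta_0^2=0.02402$ and $\tau_0=0.262$.

In both, $\varepsilon<2\times10^{-8}$.

**Table 1.** Short-engagement limit and reported results for the CW-based strategy.

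| Scenario | $e$ | $N_0$ | Limit | Reported in [3] |
|---|---|---|---|---|
| I | 0.2 | 1.736 | capture | capture |
| I | 1 | 0.375 | 595 m | 589.9 m |
| I | 1.5 | 0.192 | 661 m | 656.1 m |
| II | 0.2 | 1.736 | capture | capture |
| II | 1 | 0.375 | 209 m | 212.7 m |
| II | 1.5 | 0.192 | 325 m | 329.3 m |

All six outcomes agree, and the four miss distances agree within 2% with no fitted parameter. The entries are limiting values and carry no proved error bound at these $\tau_0$. Ref. [3] does not fully specify its CW implementation, and the agreement supports reading it as (3) with $\hat p=p$.

### 4.3. Parabolic Design

For $\hat e=1$ and $\hat p=p$,

$$N=3\Big(\frac{1+\cos f}{1+e\cos f}\Big)^3.$$

This exceeds 1 at every admissible anomaly exactly when $1\le e<2\cdot3^{1/3}-1\approx1.88$. On every ellipse, however nearly parabolic, $N$ falls below 1 near apoapsis. For $e=0.9$ this happens beyond about $145^\circ$. Substituting parabolic gains thus has different consequences on the two sides of $e=1$.

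### 4.4. Correct Design with Unequal Command Factors

The obstruction also occurs when the design orbit is exact. Take $\eta_p=1$ and $\eta_e=(2+\alpha)/(3\alpha)$. Then $N\equiv1$, although the evader's nominal thrust is only the fraction $(2+\alpha)/3<1$ of the pursuer's. Theorems 1(c) and 2(b) apply.

For the weights of Scenario I, where $\alpha=10/11$, the evader need only multiply its command by $16/15$. A pursuer delivering $31/33$ of its command against the nominal evader is in the same position.

## 5. Conclusion

In the linear, unsaturated model studied here, a wrong design orbit affects the capture thresholds only through the effective gain (4). Under the range-over-range-rate estimate, single-approach capture becomes vanishingly unlikely for all terminal weights, as the capture radius shrinks, exactly on arcs where $N\le1$. Over all bounded time-to-go rules, robust exact interception with thrust in $L^q$, $1\le q<\infty$, is possible exactly where $N>2-1/q$. With infinite terminal weight, rendezvous remains possible for every positive $N$. The analysis accounts for the reported failures of the CW-based strategy and shows that choosing the design circle through periapsis removes this obstruction.

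## Appendix A. Proof of Theorem 1(b)

The argument computes the flux through the capture sphere, as in classical cross-section calculations. The main difficulty is to control trajectories that arrive slowly.

Fix $f_c$ with $N_c=N(f_c)\le1$, and put $\lambda=\bar N-\min_{\mathcal I}N<1$. Define

$$\Phi(t)=\frac1t\Big(\frac{\varepsilon+t^3}{\varepsilon+1}\Big)^{N_c/3},\qquad\text{so that}\qquad\mathcal J=\int_d^1\Phi^2\frac{dt}t,\qquad\frac{d\log(t\Phi)}{d\log t}=N_c\chi(t).$$

Thus $\Phi$ is nonincreasing, $t\Phi$ is nondecreasing, and $1\le\Phi\le1/t$ on $(0,1]$.

Along a trajectory captured at $f_c$, put

$$F=\exp\int_{f_0}^f\frac\Gamma\tau\,df,\qquad Z=F\,Q\times V,\qquad\text{so that}\qquad Z'=F\,Q\times\mathcal E.$$

A subscript $c$ denotes a value at capture. Let $v=|V_c|$, $\Lambda=1+\log^+(1/v)$ and $\Delta=f_c-f_0$.

### A.1. The Two Phases of an Approach

By (7), $|V|'\lesssim|V|$, so $|V|\lesssim1$. Also $\int\tau\,d\sigma=\Delta\lesssim1$.

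By (9), there is a constant $\Theta\ge1$ such that $d\theta/d\sigma\ge\theta^3/2$ whenever $\theta\ge\Theta$. The trajectory therefore consists of a *regular phase* with $\theta\le\Theta$, followed by a *final phase* with $\theta>\Theta$. Either may be empty.

On the final phase, $\int(1+\theta)\,d\sigma\lesssim1$. Hence $r$, $\Phi(r)$, $F$ and, by (7), $|V|$ change only by bounded factors. Since $\tau=r\sqrt{1+\theta^2}/|V|$, this phase lasts $O(d/v)$ in anomaly.

On the regular phase, $c\asymp|V|$. By (9), a later value of $c$ is at most a constant times an earlier one, so $c\gtrsim v$. The same equation gives $\int\theta^2d\sigma\lesssim\Lambda$ there.

Put $\vartheta=|V_\perp|/|V|\le\min(1,\theta)$. On the whole trajectory we obtain

$$f_c-f\lesssim\min(1,r/v),\qquad\int\vartheta^2d\sigma\lesssim\Lambda.\tag{A1}$$

In particular $r_0\gtrsim v\Delta$. Since $N$ is Lipschitz,

$$\int|N(f)-N_c|\,d\sigma\le\int_0^1\min(\lambda,Ct/v)\frac{dt}t\le\lambda\log^+(1/v)+C.\tag{A2}$$

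### A.2. Flux Formula

The gradient $\nabla_V\tau=\tau n/c$ is orthogonal to $V_\perp$. By (6) and (7), the divergence of the closed loop in $(Q,V)$ is therefore

$$-2\Gamma/\tau+O\big(\tau(1+\theta)\big).$$

By Section A.1, the error term has a bounded integral in $f$. Liouville's formula shows that the flow from $f_0$ to $f_c$ has Jacobian $\asymp F_c^{-2}$.

The range decreases strictly, so each captured trajectory crosses $r=d$ once and transversally. Parametrize it by $f_0$, $f_c$ and its terminal state $(d\,n,V)$. Changing variables gives

$$\Pi(f_c)\asymp d^2\int_{f_a}^{f_c}df_0\int_{S^2}dn\int c\,F_c^2\,dV.\tag{A3}$$

The inner integral is over those $V$ whose backward trajectory keeps $\tau\in(0,T]$ and lies in the unit ball at $f_0$.

### A.3. Bounds on the Contraction

For $A\ge1$, replacing $\chi(t)$ by $\chi(At)$ or $\chi(t/A)$ changes $\int_r^{r_0}\chi\,dt/t$ by at most $\log A$. This follows by translation in $\log t$, since $0\le\chi\le1$.

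Consider a point of the regular phase with range $r$ and closing speed $c$. At an earlier point with range $t$, we have $\omega^{1/3}\le Ct/c$. Equations (6) and (A2) give

$$F\lesssim v^{-\lambda}c^{-N_c}\,\frac{r_0\Phi(r_0)}{r\Phi(r)}.$$

Since $N_c\le1$, $c\asymp|V|\lesssim1$ and $r_0\Phi(r_0)\le1$, it follows that

$$F\,r\,|V|\lesssim\frac{v^{-\lambda}}{\Phi(r)}.\tag{A4}$$

This bound also holds at the initial point, where $F=1$. It therefore extends through the final phase.

On the whole trajectory, $\omega^{1/3}\gtrsim r$. The same computation then gives $F_c\gtrsim v^\lambda r_0\Phi(r_0)/(d\,\Phi(d))$. Together with (A4), this yields

$$v^2\Delta\lesssim d\,\Phi(d)\,F_c\lesssim v^{-2}.\tag{A5}$$

### A.4. Bound on the Terminal Direction

By (A4), $|Z|\lesssim v^{-\lambda}\vartheta/\Phi(r)$ and $|Z'|\lesssim v^{-\lambda}/\Phi(r)$. The value $\Phi(r)$ does not decrease as the approach proceeds. At the point with range $t\in[d,r_0]$, we therefore have

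$$|Z_c|\,\Phi(t)\lesssim v^{-\lambda}(\vartheta+f_c-f).$$

For $t\in[r_0,1]$, use instead $|Z(f_0)|\le r_0$ and $\Phi(t)\le\min(1/t,\Phi(r_0))$. This gives

$$|Z_c|\,\Phi(t)\lesssim r_0/t+v^{-\lambda}\Delta.$$

Square both bounds and integrate against $dt/t$. By (A1), both $\int(f_c-f)^2d\sigma$ and $\Delta^2\log(1/r_0)$ are $O(\Lambda)$. Hence

$$d^2F_c^2|V_{\perp c}|^2=|Z_c|^2\lesssim\frac{v^{-2\lambda}\Lambda}{\mathcal J}.\tag{A6}$$

### A.5. Upper Bound

Fix $f_0$ and $n$ in (A3). Divide the terminal velocities into classes according to the dyadic sizes of $v$ and $F_c$.

In one class, $c$ lies in an interval of length $O(v)$, and (A6) confines $V_\perp$ to a disc. The class therefore contributes $O(v^{2-2\lambda}\Lambda/\mathcal J)$ to $d^2\int cF_c^2\,dV$. For each dyadic $v$, (A5) allows only $O(\Lambda+\log^+(1/\Delta))$ classes. Thus

$$\Pi(f_c)\lesssim\frac1{\mathcal J}\int_0^{f_b-f_a}\ \sum_{\text{dyadic }v\lesssim1}v^{2-2\lambda}\Lambda\Big(\Lambda+\log^+\frac1\Delta\Big)\,d\Delta\ \lesssim\ \frac1{\mathcal J}.$$

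The sum converges because $\lambda<1$.

### A.6. Lower Bound

Since $\Phi\ge\Phi(d)/2$ on $[d,2d]$, we have $\Phi(d)^2\lesssim\mathcal J$. For a small constant $\kappa$, take terminal data with any $n$ and

$$\tfrac18\le c\le\tfrac14,\qquad|V_\perp|\le\kappa\,\Phi(d)/\sqrt{\mathcal J}.$$

Integrate backward up to a small fixed range $r_*$, with $16r_*\le\min(\ell,T,1)$ and $d\le r_*/2$.

As long as (10) holds, we have $\tau\asymp r$ and $f_c-f\le16r$. The computation of Section A.3 then gives

$$\frac{F_c}{F}\asymp\frac{r\,\Phi(r)}{d\,\Phi(d)}.$$

Integrating $Z'=F\,Q\times\mathcal E$, with $|\mathcal E|\lesssim r$, yields

$$|V_\perp|\lesssim\kappa\,\Phi(r)/\sqrt{\mathcal J}+r^2\lesssim\kappa+r_*^2.$$

By (8) and $\int_d^1\Phi^2dt/t=\mathcal J$, the total change of $c^2$ is $O(\kappa^2+r_*^2)$. For small $\kappa$ and $r_*$, the inequalities (10) therefore stay strict up to $r=r_*$. The trajectory remains in $\mathcal I$ and in the unit ball, with $\tau\le T$.

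The starting anomalies with $r_0\in[r_*/2,r_*]$ fill an interval of length at least $r_*$. For each of them, $F_c\gtrsim r_*/(d\,\Phi(d))$. Substituting in (A3), with constants now depending on $\ell$, gives

$$\Pi(f_c)\gtrsim d^2\cdot\frac{\Phi(d)^2}{\mathcal J}\cdot\frac1{d^2\Phi(d)^2}=\frac1{\mathcal J}.\qquad∎$$
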